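# Differential Stability of Nonconvex Programming without Norm Compactness

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $v(a)$ be the extremal value of a mathematical program depending on a parameter $a$. Let $P(0)$ be the solution set of the unperturbed program, $K(x)$ the set of Kuhn-Tucker vectors at $x$, and $L$ the Lagrangian. The basic result on differential stability is the estimate of the Dini derivatives

$$\inf_{x\in P(0)}\ \min_{y^*\in K(x)}L'_a(x,y^*)a\ \le\ D_-v(0;a)\ \le\ D^+v(0;a)\ \le\ \inf_{x\in P(0)}\ \max_{y^*\in K(x)}L'_a(x,y^*)a. \tag{1}$$

In finite dimensions it is due to Gauvin, Tolle and Dubeau [8, 9]. Lempio and Maurer [14] and Nguyen Dinh Hoa [11] obtained such bounds in Banach spaces, the latter under the tangent cone condition $(R^r)$ of Penot [17]. We could consult [11] only up to its Lemma 3.1, so we compare our results with the standard form of the theorem, [2, Theorem 4.26]. There the lower bound requires nearly optimal solutions of the perturbed programs to have a cluster point *in norm*. The direct method usually provides only a weak cluster point.

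In this paper we replace norm convergence by convergence in any weaker Hausdorff linear topology $\tau$. We prove (1) when the data are strictly differentiable uniformly along bounded $\tau$-convergent sequences, the objective is $\tau$-lower semicontinuous, and a regularity condition $(R^\tau)$ holds at the solutions. For the norm topology this is the classical theorem. For the weak topology of a reflexive space, $(R^\tau)$ reduces to $(R^r)$ for large classes of constraints, such as completely continuous perturbations of linear ones. In general $(R^r)$ does not suffice. For uniformly smooth, weakly closed constraints in a superreflexive space we identify what must be added to it: $(R^\tau)$ is necessary and sufficient for the lower bound to hold for all admissible objectives and all completely continuous changes of the constraints away from the solution.

Weak convergence has been used before for convex programs [2, Section 4.3], for a fixed admissible set by Knees and Mielke [13], and for equality constraints by Sturm [19], under hypotheses on averaged adjoint states. Mao and Ye [15] estimate directional subdifferentials in Asplund spaces under strong inner semicompactness or a flatness condition. Bai and Ye [1] improve (1) in finite dimensions in a different direction, allowing nonconvex sets and directional regularity; we treat neither. To our knowledge, (1) has not been proved before for general nonconvex programs under weak compactness, nor has its validity there been characterized.

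Section I contains the tools, and Section II the program and the regularity condition. The stability of the feasible set is proved in Section III and the estimates in Section IV. Section V gives the converse theorem and examples.

**I. Preliminaries.** Throughout, $X$ and $Y$ are Banach spaces, $Z$ is a normed space, and $A$ is an open ball about $0$ in $Z$. Products carry the sum norm, and a prime on a space denotes its dual.

1. **Cones.** As in [11], $T_xB$ is the tangent (contingent) cone to $B$ at $x$, and its polar $N_xB$ is the normal cone. For convex $B$ the radial tangent cone is $T^r_xB=\operatorname{cone}(B-x)$.

2. **Smoothness along sequences.** Fix a Hausdorff linear topology $\tau$ on $X$, not stronger than the norm topology. We write $x_n\xrightarrow{\tau}x$ if the sequence is norm bounded and $\tau$-converges to $x$. We say that $\tau$ is of *compact type* if every bounded sequence has a $\tau$-convergent subsequence. Examples are the weak topology of a reflexive space and the weak\* topology of the dual of a separable space.

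Bounded linear operators $D_n$ from $X$ into a Banach space converge *$\tau$-continuously* to a bounded operator $D$ if $D_nh_n\to Dh$ in norm whenever $h_n\xrightarrow{\tau}h$. This property passes to subsequences.

LEMMA 1.1. *If $\tau$ is of compact type and $D_n\to D$ $\tau$-continuously, then $D$ is compact and $\|D_n-D\|\to0$.*

Proof. Let $h_k\xrightarrow{\tau}h$, and choose increasing indices $m_k$ with $\|(D_{m_k}-D)h_k\|<1/k$. Since $D_{m_k}h_k\to Dh$, we get $Dh_k\to Dh$. Thus $D$ is compact. If $\|(D_{n_k}-D)h_k\|\ge\delta>0$ for unit vectors $h_k$, we may assume $h_k\xrightarrow{\tau}h$. Then $D_{n_k}h_k$ and $Dh_k$ both tend to $Dh$, a contradiction. ∎

A mapping $\varphi$ from $X\times A$ into a Banach space is *$\tau$-smooth at $x_0$* if for every sequence $x_n\xrightarrow{\tau}x_0$ there is a bounded sequence of linear operators $\varphi'_n$ on $X\times Z$ with the following property: for each $\varepsilon>0$ there is $r>0$ such that, for all large $n$, $\varphi-\varphi'_n$ is $\varepsilon$-Lipschitzian on the ball of radius $r$ about $(x_n,0)$. We put $\varphi'_{n,x}=\varphi'_n(\cdot,0)$.

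The operators $\varphi'_n$ are unique up to a null sequence, and they remain valid if $x_n$ is changed by a null sequence. The mapping $\varphi$ is Lipschitzian, with one constant, on balls of one radius about the points $(x_n,0)$ for large $n$. Two cases are basic.

- For the norm topology, $\tau$-smoothness means strict differentiability at $(x_0,0)$, and one can take $\varphi'_n=\varphi'(x_0,0)$. For any $\tau$, it implies strict differentiability.
- Call $\varphi$ *uniformly smooth* if its Fréchet derivative is bounded and uniformly continuous on bounded sets. Then $\varphi$ is $\tau$-smooth for every $\tau$, with $\varphi'_n=\varphi'(x_n,0)$.

We call $\varphi$ *$\tau$-continuous near $x_0$* if, for all $(x,a)$ in a norm neighborhood of $(x_0,0)$, the convergence $x_n\xrightarrow{\tau}x$ implies $\varphi(x_n,a)\to\varphi(x,a)$ in norm. A real function is *$\tau$-lower semicontinuous near $x_0$* if instead $\varphi(x,a)\le\liminf\varphi(x_n,a)$.

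The next lemma adapts the principle that convergence of energies forces convergence of stresses and powers. That principle is due to Dal Maso, Francfort and Toader [4] and to Francfort and Mielke [7]; for case (b) compare Palmer [16]. We test the derivatives against moving directions, which yields norm convergence in the compact type case.

LEMMA 1.2. *Let $\varphi$ be $\tau$-smooth at $x_0$ and let $x_n\xrightarrow{\tau}x_0$. Assume that either*

(a) *$\varphi$ is real, $\tau$-lower semicontinuous near $x_0$, and $\varphi(x_n,0)\to\varphi(x_0,0)$; or*

(b) *$\varphi$ is $\tau$-continuous near $x_0$.*

*Then $\varphi'_n(h_n,a)\to\varphi'(x_0,0)(h,a)$ whenever $h_n\xrightarrow{\tau}h$ and $a\in Z$. If $\tau$ is the norm topology or is of compact type, then also $\|\varphi'_{n,x}-\varphi'_x(x_0,0)\|\to0$.*

Proof. Let $R=\sup\|(h_n,a)\|$ and $\varepsilon>0$. For small $s>0$ and large $n$,

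$$\|\varphi(x_n+sh_n,sa)-\varphi(x_n,0)-s\varphi'_n(h_n,a)\|\le\varepsilon sR.$$

In case (a), letting $n\to\infty$ gives

$$s^{-1}\big(\varphi(x_0+sh,sa)-\varphi(x_0,0)\big)\le\liminf\varphi'_n(h_n,a)+\varepsilon R.$$

Let $s\to0$ and then $\varepsilon\to0$ to get $\varphi'(x_0,0)(h,a)\le\liminf\varphi'_n(h_n,a)$. The same inequality for $(-h_n,-a)$ proves convergence.

In case (b), the upper limit of the distance from $\varphi'_n(h_n,a)$ to the same difference quotient is at most $\varepsilon R$, and we conclude in the same way. The last assertion follows from the uniqueness of $\varphi'_n$ for the norm topology, and from Lemma 1.1 otherwise. ∎

3. **Approximate multipliers.** The following combination of Ekeland's principle with a penalty is standard; the method goes back to Ioffe [12].

LEMMA 1.3. *Let $D$ be a closed convex set in a Banach space, $z_0\in D$, and $M,r,\varepsilon>0$. Let $U$ be the closed ball of radius $r$ about $z_0$. Suppose that $F:U\to\mathbb R$ and $G:U\to Y$ differ from bounded linear operators $F'$ and $G'$ by $\varepsilon$-Lipschitzian mappings. Put $\Phi=F+M\|G\|$, and assume $\Phi>\Phi(z_0)-\varepsilon r$ on $D\cap U$.*

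*Then there are $\bar z\in D\cap U$ and $y^*\in Y'$ with $\Phi(\bar z)\le\Phi(z_0)$, $\|y^*\|\le M$ and*

$$\operatorname{dist}(-F'-y^*\circ G',\,N_{\bar z}D)\le(M+2)\varepsilon.$$

*If $G(\bar z)\ne0$, then $\|y^*\|=M$.*

Proof. Ekeland's principle [6] gives a point $\bar z$ that minimizes $\Phi+\varepsilon\|\cdot-\bar z\|$ on $D\cap U$ and satisfies $\Phi(\bar z)+\varepsilon\|\bar z-z_0\|\le\Phi(z_0)$. Hence $\|\bar z-z_0\|<r$. Therefore $\bar z$ is a local minimum on $D$ of the continuous convex function

$$z\mapsto F'(z-\bar z)+M\|G(\bar z)+G'(z-\bar z)\|+(M+2)\varepsilon\|z-\bar z\|.$$

The sum and chain rules of convex analysis give the assertion, with $y^*$ a subgradient of $M\|\cdot\|$ at $G(\bar z)$. ∎

**II. The regularity condition.** Let $B\subset X$ and $C\subset Y$ be closed convex sets, and let $f:X\times A\to\mathbb R$ and $g:X\times A\to Y$. We study

$$(\mathscr P_a)\qquad\text{minimize } f(x,a)\quad\text{subject to}\quad x\in B,\quad g(x,a)\in C.$$

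Its feasible set, extremal value and solution set are $S(a)$, $v(a)$ and $P(a)$.

Let $x_0\in S(0)$, and let $g$ be $\tau$-smooth at $x_0$. Penot's condition, which is equivalent to Robinson's, reads

$$(R^r)\qquad g'_x(x_0,0)(T^r_{x_0}B)-T^r_{g(x_0,0)}C=Y.$$

Put $\ell(x)=g(x_0,0)+g'_x(x_0,0)(x-x_0)$ and

$$K(x_0,x^*)=\{y^*\in N_{g(x_0,0)}C:\ x^*\in y^*\circ g'_x(x_0,0)+N_{x_0}B\}.$$

We use two known consequences of $(R^r)$; see [17, 18] and [2, Sections 2.3 and 3.1]. First,

$$\{\ell(x)-c:\ x\in B,\ \|x-x_0\|\le1,\ c\in C\}\ \text{ is a neighborhood of }0. \tag{2}$$

Second, $K(x_0,x^*)$ is nonempty, convex and weak\* compact for every $x^*\in N_{x_0}S(0)$.

If $x_0\in P(0)$ and $f$ is differentiable at $(x_0,0)$, then $-f'_x(x_0,0)\in N_{x_0}S(0)$. We then write

$$K(x_0)=K(x_0,-f'_x(x_0,0)),\qquad L'_a(x_0,y^*)=f'_a(x_0,0)+y^*\circ g'_a(x_0,0).$$

A *normal sequence* at $x_0$ is a sequence $(x_n,c_n,y_n^*,x_n^*)$ with $x_n\in B$, $c_n\in C$ and $(y_n^*)$ bounded, such that

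$$x_n\xrightarrow{\tau}x_0,\qquad g(x_n,0)-c_n\to0,\qquad y_n^*\in N_{c_n}C,\qquad x_n^*\in y_n^*\circ g'_{n,x}+N_{x_n}B.$$

DEFINITION 2.1. Condition $(R^\tau)$ holds at $x_0$ if $(R^r)$ holds and every normal sequence at $x_0$ has the following two properties.

(i) If $\|x_n^*\|\to0$, then $\|y_n^*\|\to0$.

(ii) If $x_n^*$ converges $\tau$-continuously to some $x^*\in N_{x_0}S(0)$, then for all $(a,w)\in Z\times Y$,

$$\limsup\,\langle y_n^*,g'_n(0,a)+w\rangle\le\max_{y^*\in K(x_0,x^*)}\langle y^*,g'_a(x_0,0)a+w\rangle. \tag{3}$$

For the weak topology we write $(R^w)$.

The condition involves only the constraints, and it does not depend on the choice of $g'_n$. It is related to the asymptotic KKT regularity of Börgens, Kanzow, Mehlitz and Wachsmuth [3], whose weak version concerns weak\* limits of the normals $x_n^*$. By Lemma 1.1, in a reflexive space $(R^w)$ concerns only their *norm* limits.

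PROPOSITION 2.2. *Let $g$ be $\tau$-smooth at $x_0\in S(0)$. In each of the following cases $(R^\tau)$ is equivalent to $(R^r)$.*

(a) *$\tau$ is the norm topology.*

(b) *$\tau$ is of compact type or $\dim Y<\infty$, and*

$$Y=Y_0\times\mathbb R^m,\qquad C=C_0\times\mathbb R^m_-,\qquad g=(Tx+q(x,a),\,h_1,\dots,h_m),\qquad m\ge0.$$

*Here $T$ is bounded and linear, $q$ is $\tau$-continuous near $x_0$, and the $h_i$ are $\tau$-lower semicontinuous near $x_0$. Each $h_i$ with $h_i(x_0,0)<0$ satisfies*

$$x_n\in B,\quad x_n\xrightarrow{\tau}x_0,\quad h_i(x_n,0)\to0\quad\Longrightarrow\quad\liminf h'_{i,n}(x_n-x_0,0)>0. \tag{4}$$

(c) *$\tau$ is of compact type, and*

$$X=U\times V,\qquad B=U\times B_0,\qquad Y=Y_1\times Y_0,\qquad C=\{0\}\times C_0,\qquad g=(e,q).$$

*Here $q$ and all the functions $\langle p,e\rangle$, $p\in Y_1'$, are $\tau$-continuous near $x_0$. The derivative $e'_u(x_0,0):U\to Y_1$ is an isomorphism. For each sequence $x_n\xrightarrow{\tau}x_0$ in $B$ with $e(x_n,0)\to0$, the restrictions $e'_{n,u}$ of $e'_{n,x}$ to $U$ have uniformly bounded inverses for large $n$.*

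Proof. Assume $(R^r)$, and take a normal sequence as in (i) or (ii). In both cases $x_n^*\to x^*$ $\tau$-continuously, with $x^*=0$ in (i). Put $\ell_n(x)=c_n+g'_{n,x}(x-x_n)$. By the definition of the normal cones,

$$\langle x_n^*,x-x_n\rangle\le\langle y_n^*,\ell_n(x)-c\rangle\qquad(x\in B,\ c\in C). \tag{5}$$

We shall show that every subsequence has a further subsequence along which, for all $x$ and $a$,

$$\langle y_n^*,\ell_n(x)-\ell(x)\rangle\to0,\qquad\langle y_n^*,g'_n(0,a)-g'_a(x_0,0)a\rangle\to0. \tag{6}$$

The first convergence will be uniform on bounded sets if $\tau$ is the norm topology or is of compact type.

This is enough. Indeed, by (5) and (6), a weak\* cluster point $y^*$ of such a subsequence satisfies

$$\langle x^*,x-x_0\rangle\le\langle y^*,\ell(x)-c\rangle\qquad(x\in B,\ c\in C).$$

Taking first $x=x_0$ and then $c=g(x_0,0)$ shows that $y^*\in K(x_0,x^*)$. Starting from a subsequence that realizes the upper limit in (3), we obtain (ii).

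Now let $\|x_n^*\|\to0$. In the uniform case, (2), (5) and (6) give $\|y_n^*\|\to0$. If $\dim Y<\infty$, the same follows because every cluster point obtained above lies in $K(x_0,0)$, which is $\{0\}$ by (2). This proves (i).

It remains to verify (6). In case (a) it is immediate, since $g'_n=g'(x_0,0)$ and $x_n\to x_0$.

In case (b), write $y_n^*=(p_n,\lambda_n)$. The $Y_0$-component of $\ell_n(x)$ is

$$Tx+q(x_n,0)+q'_{n,x}(x-x_n)+o(1).$$

By Lemma 1.2(b) it tends to the $Y_0$-component of $\ell(x)$, and $q'_n(0,a)\to q'_a(x_0,0)a$.

Pass to a subsequence along which each $\lambda_{n,i}$ is either always zero or always positive. Indices of the first kind do not contribute to (6). For an index of the second kind, $c_{n,i}=0$, and so $h_i(x_n,0)\to0$. If $h_i(x_0,0)=0$, Lemma 1.2(a) gives the required convergence of the $i$-th component.

Let $J$ be the set of remaining indices. By (4), there is $\sigma>0$ such that $\ell_{n,i}(x_0)\le-\sigma$ for $i\in J$ and large $n$. Use (5) with $x=x_0$ and $c=(Tx_0+q(x_0,0),0,\dots,0)$. This gives $\sigma\sum_{i\in J}\lambda_{n,i}\le o(1)$. Thus these indices also contribute $o(1)$ to (6). The uniformity comes from the last assertion of Lemma 1.2.

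In case (c), write $y_n^*=(p_n,z_n)$. The component $q$ is treated as in (b). Restricting $x_n^*$ to $U$ gives

$$p_n\circ e'_{n,u}=x_n^*|_U-z_n\circ q'_{n,x}|_U.$$

By Lemmas 1.1 and 1.2, $x_n^*$ converges in norm and $q'_{n,x}$ converges in norm to a compact operator. The adjoint of that operator is compact, so the right side converges in norm along a subsequence. Write the limit as $p\circ e'_u(x_0,0)$.

Lemma 1.2, applied to $\langle p,e\rangle$, shows that $p\circ e'_{n,u}$ has the same limit. Uniform invertibility yields $\|p_n-p\|\to0$. We may therefore replace $p_n$ by $p$ in (6), and Lemma 1.2 finishes the proof. ∎

Remark 2.3. Condition (4) is void for $\tau$-continuous $h_i$. It holds if $h_i=h^1+h^2$, where both terms are $\tau$-smooth, $h^1(\cdot,0)$ is convex, and $h^2$ is $\tau$-continuous near $x_0$. Indeed, convexity and Lemma 1.2(b) then give

$$h'_{i,n}(x_n-x_0,0)\ge h_i(x_n,0)-h_i(x_0,0)-o(1).$$

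**III. Stability of the feasible set.** Condition $(R^r)$ controls the feasible set near $x_0$. We need control near points $x_n$ that may stay far from $x_0$ in norm.

LEMMA 3.1. *Let $g$ be $\tau$-smooth at $x_0$, and let $(R^\tau)$ hold there. Let $x_n\in B$, $x_n\xrightarrow{\tau}x_0$, $b_n\to0$ in $A$, $\operatorname{dist}(g(x_n,b_n),C)\to0$, and $0\le r_n\to0$. Then there is $\kappa>0$ such that, for all large $n$,*

$$\operatorname{dist}(x,S(b_n))\le\kappa\operatorname{dist}(g(x,b_n),C)\qquad\text{whenever } x\in B,\ \|x-x_n\|\le r_n.$$

Proof. Suppose not. Pass to a subsequence and replace $x_n$ by points that violate the inequality. Then

$$\operatorname{dist}(x_n,S(b_n))>k_nd_n,\qquad d_n=\operatorname{dist}(g(x_n,b_n),C)\to0,\qquad k_n\to\infty.$$

Necessarily $d_n>0$. Decreasing $k_n$, we may assume that $\rho_n=k_nd_n\to0$. Choose $c_n\in C$ with $\|g(x_n,b_n)-c_n\|<2d_n$.

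Apply Lemma 1.3 with $D=B\times C$, center $(x_n,c_n)$, radius $\rho_n$, $M=1$, $F=0$ and

$$G(x,c)=g(x,b_n)-c,\qquad G'(x,c)=g'_{n,x}x-c.$$

By $\tau$-smoothness, its hypotheses hold with numbers $\varepsilon_n\to0$ such that $\varepsilon_n\ge2/k_n$.

We obtain $(\bar x_n,\bar c_n)$ within $\rho_n$ of $(x_n,c_n)$. Since $\bar x_n\notin S(b_n)$, we have $G(\bar x_n,\bar c_n)\ne0$. Hence there are unit vectors $y_n^*$ with

$$\operatorname{dist}(-y_n^*\circ g'_{n,x},N_{\bar x_n}B)\to0,\qquad\operatorname{dist}(y_n^*,N_{\bar c_n}C)\to0.$$

Changing $y_n^*$ by a null sequence produces a normal sequence with $\|x_n^*\|\to0$ and $\|y_n^*\|\to1$. This contradicts (i). ∎

Taking $x_n=x_0\in P(0)$, with $f$ continuous at $(x_0,0)$, we get

$$\limsup_{b\to0}v(b)\le v(0). \tag{7}$$

**IV. Estimates for the extremal value function.** We define $D_-v(0;a)$ and $D^+v(0;a)$ as the lower and upper limits of $t^{-1}(v(ta')-v(0))$ as $t\downarrow0$ and $a'\to a$. Our hypothesis on the data is the following.

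(H) *The set $P(0)$ is nonempty. At each $x_0\in P(0)$, the mappings $f$ and $g$ are $\tau$-smooth, $f$ is $\tau$-lower semicontinuous near $x_0$, and $(R^\tau)$ holds.*

Both bounds will follow from one inequality.

LEMMA 4.1. *Assume* (H). *Let $x_0\in P(0)$, $b_n\to0$, $a_n\to a$ and $t_n\downarrow0$. Let $x_n\in S(b_n)$ satisfy $x_n\xrightarrow{\tau}x_0$ and $f(x_n,b_n)\to f(x_0,0)$. Then*

$$\limsup\frac{v(b_n+t_na_n)-f(x_n,b_n)}{t_n}\le\max_{y^*\in K(x_0)}L'_a(x_0,y^*)a.$$

Proof. Put $b'_n=b_n+t_na_n$, and let $\mu$ be a real number smaller than the left side. Along a subsequence,

$$v(b'_n)>f(x_n,b_n)+\mu t_n. \tag{8}$$

Let $r_n=\sqrt{t_n}$. By Lemma 3.1 and the Lipschitz property of $f$, there is $M>0$ such that, for large $n$,

$$f(x,b'_n)+M\|g(x,b'_n)-c\|\ge v(b'_n)\qquad(x\in B,\ \|x-x_n\|\le r_n,\ c\in C). \tag{9}$$

We now treat the step length as a variable. Let $D_n=B\times C\times[0,t_n]$ and $z_n=(x_n,g(x_n,b_n),0)$, and define

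$$F_n(x,c,s)=f(x,b_n+sa_n)-\mu s,\qquad G_n(x,c,s)=g(x,b_n+sa_n)-c,\qquad\Phi_n=F_n+M\|G_n\|.$$

Then $\Phi_n(z_n)=f(x_n,b_n)$. Let $U_n$ be the closed ball of radius $r_n$ about $z_n$. By (8) and (9),

$$\Phi_n(x,c,t_n)>\Phi_n(z_n)\qquad\text{whenever }(x,c,s)\in D_n\cap U_n. \tag{10}$$

The functions $\Phi_n$ are Lipschitzian in $s$ with a common constant $\Lambda$. Hence $\Phi_n>\Phi_n(z_n)-\Lambda r_n^2$ on $D_n\cap U_n$.

Thus Lemma 1.3 applies, with numbers $\varepsilon_n\to0$ and with the operators

$$(x,c,s)\mapsto f'_n(x,sa_n)-\mu s,\qquad(x,c,s)\mapsto g'_n(x,sa_n)-c.$$

It gives points $(\bar x_n,\bar c_n,\bar s_n)\in D_n\cap U_n$ and vectors $y_n^*$ with $\|y_n^*\|\le M$. By (10) we have $\bar s_n<t_n$, so the normal cone to $[0,t_n]$ at $\bar s_n$ lies in $(-\infty,0]$. The three components of the conclusion are

$$\operatorname{dist}(-f'_{n,x}-y_n^*\circ g'_{n,x},N_{\bar x_n}B)\to0,\qquad\operatorname{dist}(y_n^*,N_{\bar c_n}C)\to0,$$

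$$f'_n(0,a)+\langle y_n^*,g'_n(0,a)\rangle\ge\mu-o(1). \tag{11}$$

After changing $y_n^*$ by a null sequence, we have a normal sequence $(\bar x_n,\bar c_n,y_n^*,x_n^*)$ with $\|x_n^*+f'_{n,x}\|\to0$.

Since $f(x_n,0)\to f(x_0,0)$, Lemma 1.2(a) applies to $f$. It shows that $f'_n(0,a)\to f'_a(x_0,0)a$, and that $x_n^*$ converges $\tau$-continuously to $-f'_x(x_0,0)\in N_{x_0}S(0)$. Now (11) and (3), with $w=0$, give $\mu\le\max_{K(x_0)}L'_a(x_0,y^*)a$. ∎

THEOREM 4.2. *Assume* (H), *and let $a\in Z$. Suppose that for all sequences $t_n\downarrow0$ and $a_n\to a$ there are, along a subsequence, points $x_n\in S(t_na_n)$ with*

$$f(x_n,t_na_n)\le v(t_na_n)+o(t_n),\qquad x_n\xrightarrow{\tau}x_0\ \text{ for some }x_0\in P(0). \tag{12}$$

*Then the estimates* (1) *hold. In particular, if $L'_a(x,\cdot)a$ is constant on $K(x)$ for each $x\in P(0)$, then the two Dini derivatives coincide and equal the infimum of these constants.*

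Proof. For any $x_0\in P(0)$, Lemma 4.1 with $x_n=x_0$ and $b_n=0$ gives the upper bound.

Choose $t_n$ and $a_n$ realizing $D_-v(0;a)$, and take $x_n$ and $x_0$ from (12). By (7), $\limsup f(x_n,t_na_n)\le f(x_0,0)$. Lower semicontinuity and the Lipschitz property give the opposite inequality for the lower limit. So Lemma 4.1 applies with $b_n=t_na_n$ and the directions $-a_n$. It yields

$$\limsup\frac{v(0)-f(x_n,t_na_n)}{t_n}\le-\min_{y^*\in K(x_0)}L'_a(x_0,y^*)a.$$

Together with (12), this is the lower bound. ∎

If (12) is assumed only for $a_n=a$, the same proof gives (1) for the Dini derivatives along the ray. For the norm topology, (H) reduces by Proposition 2.2(a) to strict differentiability and $(R^r)$ at the solutions. We thus recover [2, Theorem 4.26], including the case of continuous data with uniformly compact feasible sets.

THEOREM 4.3. *Assume* (H). *Suppose that for every sequence $b_n\to0$ there are, along a subsequence, points $x_n\in P(b_n)$ with $x_n\xrightarrow{\tau}x_0$ for some $x_0\in P(0)$. Then* (1) *holds for every $a$, the function $v$ is Lipschitzian near $0$, and its limiting subdifferential satisfies*

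$$\partial v(0)\subset\{L'_a(x,y^*):\ x\in P(0),\ y^*\in K(x)\}.$$

Proof. The hypothesis implies (12), and also that $v$ is finite near $0$. If $v$ were not Lipschitzian near $0$, there would be $b_n,b'_n\to0$ with

$$v(b'_n)-v(b_n)>n\|b'_n-b_n\|.$$

Take $x_n\in P(b_n)$ as in the hypothesis. Lemma 3.1 gives $\operatorname{dist}(x_n,S(b'_n))=O(\|b'_n-b_n\|)$. Hence $v(b'_n)\le v(b_n)+O(\|b'_n-b_n\|)$, a contradiction.

An element $a^*\in\partial v(0)$ is a weak\* limit of Fréchet $\varepsilon_n$-subgradients $a_n^*$ of $v$ at points $b_n\to0$, where $\varepsilon_n\to0$. Take $x_n$ and $x_0$ as in the hypothesis. As before, $f(x_n,b_n)\to f(x_0,0)$. For each $a$ we can choose $t_n\downarrow0$ so that

$$t_n^{-1}\big(v(b_n+t_na)-v(b_n)\big)\ge\langle a_n^*,a\rangle-o(1).$$

Lemma 4.1 gives $\langle a^*,a\rangle\le\max_{K(x_0)}L'_a(x_0,y^*)a$ for all $a$. The set $L'_a(x_0,K(x_0))$ is convex and weak\* compact, so it contains $a^*$. ∎

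COROLLARY 4.4. *Let $X$ be reflexive and $S(0)\neq\emptyset$. Assume that:*

(a) *$f$ and $g$ are uniformly smooth, and each $f(\cdot,a)$ is weakly sequentially lower semicontinuous;*

(b) *the graph of $S$ is closed under weak convergence of $x_n$ and norm convergence of $a_n$;*

(c) *for some $\alpha>v(0)$, the sets $\{x\in S(a):f(x,a)\le\alpha\}$ are uniformly bounded for $a$ near $0$;*

(d) *$(R^w)$ holds at every point of $P(0)$.*

*Then all the conclusions of Theorem 4.3 hold. For the constraints in Proposition 2.2* (b), (c), *it suffices to assume $(R^r)$ in* (d).

Proof. The direct method gives $P(0)\ne\emptyset$, so (H) holds. By (7), $v(b)<\alpha$ for small $b$, and the direct method gives $P(b)\ne\emptyset$. If $b_n\to0$ and $x_n\in P(b_n)$, a subsequence converges weakly to some $x_0\in S(0)$. Since $f$ is Lipschitzian on bounded sets, (a) and (7) give $f(x_0,0)\le\liminf v(b_n)\le v(0)$. Thus Theorem 4.3 applies. ∎

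No convexity of $f$, second order condition or Palais-Smale condition on $f$ is required.

**V. Comparison of the regularity conditions.** We now show that $(R^w)$ is the exact condition. As in the theorem of Gould and Tolle [10] on constraint qualifications, we ask when the conclusion holds for a whole class of programs.

Fix $B$, $C$, $g$ and $x_0\in S(0)$. A *test problem* is a program with parameter $(a,w)\in A\times Y$,

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in B,\quad g(x,a)+q(x)+w\in C,$$

with the following properties:

- $f$ is uniformly smooth, coercive and weakly sequentially lower semicontinuous;
- $q$ is uniformly smooth, takes weakly convergent sequences to norm convergent ones, and vanishes near $x_0$;
- $x_0$ is the unique solution for $(a,w)=0$.

THEOREM 5.1. *Let $X$ be superreflexive and $g$ uniformly smooth. Assume that $\{(x,a,w):g(x,a)+w\in C\}$ is sequentially closed under weak convergence in $x$ and norm convergence in $(a,w)$. Let $(R^r)$ hold at $x_0\in S(0)$. Then $(R^w)$ holds at $x_0$ if and only if the lower bound in* (1) *holds for every test problem and every direction.*

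Proof. Assume $(R^w)$. If $x_n\rightharpoonup x_0$, then $q(x_n)\to0$, and $\|q'(x_n)\|\to0$ by Lemma 1.2. So normal sequences of a test problem become normal sequences for $g$ after $x_n^*$ is changed by a null sequence. The unperturbed feasible sets agree near $x_0$. Hence the test problem satisfies $(R^w)$, and Corollary 4.4 applies.

Conversely, suppose that $(R^w)$ fails. Take $x_0=0$, and give $X$ an equivalent uniformly smooth norm, which exists by Enflo's theorem [5].

*Step 1: an offending sequence.* We claim that there are $(x_n,c_n,y_n^*,x_n^*)$ satisfying the relations of a normal sequence, except possibly boundedness of $y_n^*$, together with $x^*\in N_0S(0)$, $(a,w)\in Z\times Y$ and $\mu\in\mathbb R$, such that $\|x_n^*-x^*\|\to0$, $\inf\|x_n\|>0$ and

$$\langle y_n^*,g'_a(x_n,0)a+w\rangle\le\mu<\min_{y^*\in K(0,x^*)}\langle y^*,g'_a(0,0)a+w\rangle. \tag{13}$$

Moreover, either $(y_n^*)$ is bounded or $x^*=0$.

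If (ii) fails, use Lemma 1.1, change the sign of $(a,w)$, and pass to a subsequence.

If (i) fails, take a subsequence with $\inf\|y_n^*\|>0$. Multiply $(y_n^*,x_n^*)$ by numbers tending to infinity so slowly that still $x_n^*\to0$. The uniform boundedness principle gives $w$ with $\langle y_n^*,w\rangle\to-\infty$ along a subsequence. Take $a=0$ and $x^*=0$.

In both cases no subsequence of $x_n$ tends to $0$ in norm, by Proposition 2.2(a) applied before the rescaling. This proves the claim.

*Step 2: separating the points.* By the Bessaga-Pełczyński selection principle [5], a weakly null sequence bounded away from zero has a basic subsequence. Hence we may assume that there is a bounded sequence $e_n^*\in X'$ with $\langle e_n^*,x_k\rangle=\delta_{nk}$. We may also assume that

$$\sum_n\big(\|x_n^*-x^*\|+|\langle x^*,x_n\rangle|+\|g(x_n,0)-c_n\|\big)<\infty.$$

Put $E=\{0,x_1,x_2,\dots\}$, $\rho=(6\sup\|e_n^*\|)^{-1}$ and $\delta_n=\|x_n^*-x^*\|+2^{-n}$. The set $E$ is weakly compact, and its points are at least $6\rho$ apart.

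Choose a smooth $\beta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Let $\beta_n(x)=\beta(\langle e_n^*,x\rangle)$. Then $\beta_n$ equals $1$ within $2\rho$ of $x_n$, and equals $0$ within $2\rho$ of every other point of $E$.

*Step 3: the constraints.* Choose a continuous increasing function $\omega$ with $\omega(0)=0$ such that

$$\|g(x,0)-g(z,0)-g'_x(z,0)(x-z)\|\le r\omega(r)\qquad(z\in E,\ r=\|x-z\|\le\rho).$$

Take $r_n\in(0,\rho]$ with $\|y_n^*\|\omega(r_n)\le2\delta_n$. By (13), we can choose $t_n\in(0,2^{-n})$ so small that $t_na\in A$ and the number

$$\gamma_n=\langle y_n^*,g(x_n,t_na)-g(x_n,0)+t_nw\rangle$$

satisfies $|\gamma_n|\le\delta_nr_n$ and $\gamma_n\le t_n(\mu+1/n)$. Define

$$w_n=c_n-g(x_n,t_na)-t_nw,\qquad q(x)=\sum_n\beta_n(x)w_n.$$

Since $\sum\|w_n\|<\infty$, the mapping $q$ has the properties required of a test problem. The point $x_n$ is feasible for the parameter $t_n(a,w)$.

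Let $x$ be feasible for the parameter $0$, with $r=\|x-x_n\|\le\rho$. Then $g(x,0)+w_n\in C$. As $y_n^*\in N_{c_n}C$, this gives $\langle y_n^*,g(x,0)-g(x_n,0)\rangle\le\gamma_n$. Consequently

$$\langle x_n^*,x-x_n\rangle\le\gamma_n+\|y_n^*\|\,r\omega(r). \tag{14}$$

*Step 4: two penalties.* Fix $y_0^*\in K(0,x^*)$ and $M>\|y_0^*\|$. If $(y_n^*)$ is bounded, take also $M\ge\sup\|y_n^*\|$.

Choose a nondecreasing $C^1$ function $\Theta$ on $[0,\infty)$ with $\Theta(0)=\Theta'(0)=0$, with $\Theta(r)\ge Mr\omega(r)$ on $[0,\rho]$, and with $\Theta=H$ on $[\rho,\infty)$. For any sufficiently large constant $H$, such a function is obtained by interpolating smoothly between $M\int_0^{2r}\omega$ and $H$. Put also

$$\theta_n(r)=\int_0^{2r}\min\{\|y_n^*\|\omega(s),2\delta_n\}\,ds\ \ge\ r\min\{\|y_n^*\|\omega(r),2\delta_n\}.$$

For $x$ as in (14), we have

$$\langle x_n^*,x-x_n\rangle\le\gamma_n+\theta_n(r)+\Theta(r). \tag{15}$$

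This follows from (14) if $(y_n^*)$ is bounded or if $\|y_n^*\|\omega(r)\le2\delta_n$. In the remaining case $x^*=0$ and $r>r_n$. Then $\|x_n^*\|\le\delta_n$, and

$$\theta_n(r)\ge2\delta_nr\ge\|x_n^*\|r+|\gamma_n|,$$

which again gives (15).

*Step 5: the objective.* With $R=\sup\|x_n\|$, let

$$\begin{aligned}f(x)={}&-\langle x^*,x\rangle+\Theta(\operatorname{dist}(x,E))+\max\{\|x\|-R,0\}^2\\&+\sum_n\beta_n(x)\Big[\langle x^*,x_n\rangle+\gamma_n+t_n^2+\langle x^*-x_n^*,x-x_n\rangle+\theta_n(\|x-x_n\|)\Big].\end{aligned}$$

The norm is uniformly smooth. Hence $\theta(\|\cdot\|)$ is uniformly smooth for every $C^1$ function $\theta$ with $\theta'(0)=0$. The points of $E$ are $6\rho$ apart, so $\Theta(\operatorname{dist}(\cdot,E))$ is uniformly smooth too. Since $0\le\theta_n'\le4\delta_n$, the series and its derivative converge uniformly on bounded sets. Thus $f$ is uniformly smooth.

Every term is weakly sequentially lower semicontinuous, because $\beta_n$ is nonnegative and weakly continuous, $\theta_n$ and $\Theta$ are nondecreasing, and $E$ is weakly compact. So $f$ is too. The series grows at most linearly, so $f$ is coercive. Moreover,

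$$f(0)=0,\qquad f'(0)=-x^*,\qquad f(x_n)=\gamma_n+t_n^2.$$

Let $x\ne0$ be feasible for the parameter $0$. There are three possibilities.

- If $\|x-x_n\|\le\rho$ for some $n$, then (15) gives $f(x)\ge t_n^2>0$.
- If $r=\|x\|\le\rho$, then $x\in S(0)$ and $\langle x^*,x\rangle\le\|y_0^*\|r\omega(r)<\Theta(r)$. So $f(x)>0$.
- Otherwise $f(x)\ge H-k(1+\|x\|)+\max\{\|x\|-R,0\}^2$, with $k$ independent of $H$. This is positive once $H$ is large.

We have constructed a test problem. Its Kuhn-Tucker set is $K(0,x^*)$, and its extremal value at $t_n(a,w)$ is at most $t_n(\mu+1/n+t_n)$. Its lower Dini derivative in the direction $(a,w)$ is therefore at most $\mu$. By (13), the lower bound in (1) fails. ∎

In the examples below, $e_k$ denotes the $k$-th unit vector of $\ell^2$, $k\ge1$, and the parameter $a$ is real.

Example 5.2 (*Corollary 4.4 applies where the classical theorem does not*). Let $X=\mathbb R\times\ell^2$, and put

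$$Q(u)=\sum2^{-k}u_k^2,\qquad F(u)=\sum\big(u_k^2(1-u_k)^2+4^{-k}u_k^2\big).$$

Minimize $r+F(u)-Q(u)$ subject to

$$\|u\|\le1,\qquad a-Q(u)-r\le0,\qquad Q(u)-a-r\le0.$$

The data are polynomials, $Q$ is weakly sequentially continuous, and $F$ is weakly sequentially lower semicontinuous by Fatou's lemma. Condition $(R^r)$ holds because $r$ can be increased. So Corollary 4.4 applies. We have $P(0)=\{0\}$ and $K(0)=\{(\lambda,1-\lambda):0\le\lambda\le1\}$, and the bounds in the direction $1$ are $-1$ and $1$.

For small $t>0$ we have $v(t)\ge-t$. Taking $u=e_k$ with $t\le2^{-k}<2t$ gives $v(t)\le-t+4t^2$. Thus the lower bound is attained.

On the other hand, $F(u)\ge Q(u)$ for $\|u\|\le1/4$, so the objective is nonnegative at feasible points with $\|u\|\le1/4$. No sequence of $o(t)$-optimal solutions approaches $P(0)$ in norm.

Example 5.3 (*$(R^r)$ alone is not enough*). Let $X=Y=\ell^2$, let $B$ be the unit ball, and let $C=\{0\}$. Put

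$$g(u,a)_k=u_k\big((u_k-1)^2+4^{-k}-a\big),\qquad f(u)=-\sum2^{-k}u_k.$$

Hypotheses (a)–(c) of Corollary 4.4 hold, $S(0)=\{0\}$, and $g'_u(0,0)$ is invertible. Both bounds in (1) equal $0$. However, $e_k\in S(4^{-k})$, so $v(4^{-k})\le-2^{-k}$ and $D_-v(0;1)=-\infty$.

One inequality can cause the same failure. For $g(u)=\sum u_k^2(2-u_k)^2-1\le0$ on $B=\ell^2$, condition $(R^r)$ holds at $0$. But $g(e_k)=0$ and $g'(e_k)=0$, so (i) fails. By Theorem 5.1, some test problem violates (1). Thus (4) cannot be omitted from Proposition 2.2.

Example 5.4 (*the hypotheses on $f$*). Minimize over the unit ball of $\ell^2$, with no other constraint. With $\beta$ as in Step 2, consider

$$f_1(u,a)=\sum4^{-k}u_k^2-a\|u\|^2,\qquad f_2(u,a)=\sum\big(8^{-k}u_k^2-2^{-k}\beta(u_k)\beta(4^ka)\big).$$

In both cases $P(0)=\{0\}$, the bounds in (1) equal $0$, and (12) holds for the weak topology.

The function $f_1$ is uniformly smooth, but it is not weakly lower semicontinuous for $a>0$; here $v(t)=-t$ for $t>0$. The function $f_2$ is $C^\infty$ and weakly sequentially continuous, but it is not uniformly smooth; here $v(4^{-k})\le8^{-k}-2^{-k}$. So neither lower semicontinuity nor the uniformity in the smoothness hypothesis can be dropped from Theorem 4.2.
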